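# Inexact Followers Can Hide a Leader's Trade-off: Sharp Exponents for Stackelberg Learning from Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator who cannot quantify its trade-off among $m$ objectives may learn it by asking an evaluator to compare consecutive outcomes. The existing guarantee for this Stackelberg problem carries a factor exponential in the range of the cost. We determine what should replace it. Let $h$ measure the followers' root-mean-square equilibrium error in cost units, and allow their solver to depend on the history. With known equilibrium objectives, the horizon needed for average regret $25h$ is $e^{(2+o(1))h}$, although the errors are observed and the Bradley–Terry model is correct. If an outcome may be compared with any of the last $W$ outcomes, the horizon is $e^{(2+o(1))h/W}$ for $W\ll\sqrt h$ and $e^{(2\sqrt3+o(1))h/W}$ for $W\gg\sqrt h$. These laws hold when $h/W\to\infty$, $m\gg Wh$, the cost range is much larger than $h$, and both $m$ and the range are subexponential in $h/W$. Against a memoryless solver, a polynomial horizon suffices. For consecutive comparisons and unknown objectives, we prove a regret bound whose only exponential dependence is a factor $e^{2h}$ in a lower-order term.

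## 1 Introduction

An authority that sets taxes or tolls seldom observes a market at exact equilibrium. It may also be unable to say how it weighs emissions against prices, even if it can rank two outcomes. Anonymous (2027), which we call the source paper, models both difficulties, extending the scalar-feedback setting of Maddux et al. (2025). Its leader measures $m$ objectives at an approximate equilibrium and receives a noisy preference between the last two outcomes. The resulting regret bound grows with $\sqrt\kappa$, where $\kappa\ge e^{2SL}$ and $SL$ bounds the cost.

Such factors have repeatedly proved avoidable. Faury et al. (2020) removed $\kappa$ from the leading term for logistic bandits, and Di et al. (2025) did so for dueling bandits. Ben Yahmed et al. (2026) obtain regret $\tilde O(m\sqrt T+\kappa m^3)$ for linear utilities, and Zhang et al. (2026) study general reward classes. Chen et al. (2025) give a sample complexity that is polynomial in the reward range.

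In those works the learner chooses the items that are compared. A Stackelberg leader chooses only policies, and the followers decide which outcomes reach the evaluator. Their errors look harmless for learning the trade-off, because the preference model is correct for the realized outcomes. The source paper's experiments also find its weight estimates insensitive to them. This leaves the following question.

*Can errors that the leader observes delay the learning of its trade-off, and for how long?*

They can, by keeping the compared outcomes far enough apart that every answer is predictable. Our contributions are as follows.

- In Section 3, we give an algorithm whose exploration time is exponential only in $h/W$, where $W=1$ is the source paper's protocol. For $W>1$ it needs the equilibrium objectives to be known. For $W=1$, Corollary 3.5 removes $\kappa$ from the source paper's regret bound, at the price of an additive term proportional to $e^{2h}$.
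- In Section 4, we construct a quadratic game with matching lower bounds. Under the growth conditions (4), Theorem 4.3 identifies the exponent with its constant. The constant changes from $2$ to $2\sqrt3$ as $W$ passes $\sqrt h$.
- Corollary 4.4 shows that no regret bound with polynomial dependence on the cost range can have an inexactness term $m^{1/2-\alpha}hT$, for any fixed $\alpha\in(0,1/2)$.

Several tools are borrowed. Hiding an optimum among nearly orthogonal directions comes from lower bounds for misspecified bandits (Lattimore et al., 2020). Tournament selection comes from work on imprecise comparisons (Ajtai et al., 2016). In both settings the feedback departs from the model, whereas ours does not. Pigeonhole arguments for comparison queries appear in Kane et al. (2017), and centroid cuts for learning a linear value in Lobel et al. (2018). To our knowledge, the exponents and their dependence on $W$ are new.

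**Notation.** Norms of vectors are Euclidean, and $\mathrm s(u)=1/(1+e^{-u})$. The symbols $c_0,c_1,c_2$ denote absolute constants, and $\lesssim$ hides such a constant.

## 2 Problem Setup

The leader chooses $\pi$ from a compact set $\Pi$. The followers play a concave, strongly monotone game with unique equilibrium $x^\star(\pi)$. The leader's cost is $\langle\theta^\star,\varphi(\pi,x)\rangle$, where $\theta^\star\in\mathbb R^m$ is unknown and $\|\theta^\star\|\le S$. The map $\varphi$ is $L_\varphi$-Lipschitz in $x$, and $\|\varphi\|\le L$. Write
$$f(\pi)=\varphi(\pi,x^\star(\pi)),\qquad J(\pi)=\langle\theta^\star,f(\pi)\rangle,\qquad J^\star=J(\pi^\star)=\min_\Pi J .$$
We assume that the optimizers used below exist, and we do not study computation.

### 2.1 Information structure and regularity

In round $t$ the leader announces $\pi^t$. The followers run $K$ solver iterations and return $x^t$, and the leader observes the *outcome* $z^t=\varphi(\pi^t,x^t)$.

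**Assumption 2.1 (Follower accuracy).** Given the history and $\pi^t$, the conditional expectation of $\|x^t-x^\star(\pi^t)\|^2$ is at most $CK^{-c}$.

This is the source paper's Assumption 2.5, read as a guarantee for each call. Like that paper's analysis, it permits solvers with memory, such as warm-started ones. A solver is *memoryless* if the conditional law of $x^t$ depends only on $\pi^t$. Put
$$\eta=L_\varphi\sqrt{CK^{-c}},\qquad h=S\eta,\qquad \bar h=h+2,\qquad D=\lceil SL\rceil+1 .$$
The error $e_t=S\|z^t-f(\pi^t)\|$ is at most $2D$ and has conditional second moment at most $h^2$. We may assume $h\le2D$. An outcome is *accurate* if $e_t\le2\bar h$, which has conditional probability at least $3/4$.

**Assumption 2.2 (Comparison window).** After seeing $z^t$, the leader may name one earlier round $t'\ge t-W$. It then receives $y^t\sim\mathrm{Bernoulli}(\mathrm s(\langle\theta^\star,\Delta^t\rangle))$, where $\Delta^t=z^{t'}-z^t$.

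When $f$ is unknown we also use the source paper's kernel assumption.

**Assumption 2.3 (RKHS regularity).** Each $f_j$ has norm at most $B$ in the RKHS of a known kernel $k_j$ with $k_j(\pi,\pi)\le1$.

Let $\gamma_T$ be the maximum of $\frac12\log\det(I+G)$ over Gram matrices $G$ of any one of these kernels on $T$ points, repetitions allowed.

### 2.2 Learning objective

The regret is $R^T=\sum_{t\le T}(\langle\theta^\star,z^t\rangle-J^\star)$. Errors alone can contribute $hT$, so we ask how soon a multiple of this level can be reached.

**Definition 2.4 (Learning horizon).** Fix $m,S,L,\eta,W$ and $A>0$. The horizon $T^\star$ is the least $T$ at which some leader that is told $f$ guarantees $\mathbb P(R^T\le AhT)\ge1/2$ on every instance with these parameters.

## 3 Learning the Trade-off

Fix $T$ and $\delta\in(0,1)$. Let $\mathcal L_t$ be the logistic loss of the comparisons requested up to round $t$. Define
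$$\beta=2m\log(4DT)+2\log(1/\delta)+3,\qquad \Theta_t=\bigcap_{\tau\le t}\Big\{\theta:\|\theta\|\le S,\ \mathcal L_\tau(\theta)\le\min_{\|\theta'\|\le S}\mathcal L_\tau(\theta')+\beta\Big\}.$$
These sets are convex and nested. We write $\Theta$ for the current one.

The leader holds an estimate $\hat f$ with $S\|\hat f(\pi)-f(\pi)\|\le\zeta$ on $\Pi$. Throughout this section, **either $W=1$, or $f$ is known and $\hat f=f$**. Two actions $a,a'$ are *separated* if
$$\max_{\theta\in\Theta}|\langle\theta,\hat f(a)-\hat f(a')\rangle|>9\bar h+2\zeta .$$
A *pass* through a tuple plays its actions in consecutive rounds. Each outcome after the first is compared with a uniformly random earlier outcome of the pass.

**Algorithm 1: Learning from collisions**

*Input:* $T,\delta,\hat f,\zeta$, and a pair $(H,\rho)$ from Lemma 3.2. For a sufficiently large $c_0$, set $M=\lceil c_0m^2D^2\beta e^H\rceil$ and $N=\lceil4W^3M/\rho\rceil$.

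1. Greedily build a set $\mathcal A$ of pairwise separated actions, stopping at size $2DW+1$. If it becomes maximal at a smaller size, go to step 4.
2. Let $\hat\theta$ be the centroid of $\Theta$. If $W=1$, select all pairs from $\mathcal A$. Otherwise select one tuple of $W+1$ members whose values $\langle\hat\theta,f(a)\rangle$ lie in a common unit interval.
3. Run $N$ passes through each selected tuple. This completes a *phase*. Return to step 1.
4. Run $8M$ passes through each pair from $\mathcal A$. Return
$$b\in\arg\min_{a\in\mathcal A}\ \max_{\theta\in\Theta,\ a'\in\mathcal A}\langle\theta,\hat f(a)-\hat f(a')\rangle .$$

The tuple in step 2 exists because $2D$ unit intervals cover all possible values.

### 3.1 Regret analysis

Three lemmas drive the analysis, and their proofs are in Appendix B. Let
$$\mathsf d^2(u,v)=1-\sqrt{\mathrm s(u)\mathrm s(v)}-\sqrt{\mathrm s(-u)\mathrm s(-v)}$$
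be the squared Hellinger distance between two comparisons with logits $u$ and $v$.

**Lemma 3.1 (Preference confidence).** *With probability at least $1-\delta$, the following hold for all $t\le T$. The set $\Theta_t$ contains $\theta^\star$ and at least a fraction $(4DT)^{-m}$ of the volume of the ball of radius $S$. Every $\theta\in\Theta_t$ satisfies*
$$\sum_{\tau\le t}\mathsf d^2(\langle\theta,\Delta^\tau\rangle,\langle\theta^\star,\Delta^\tau\rangle)\le\beta .$$

A pass *collides* if it contains two accurate outcomes $z,z'$ with $|\langle\hat\theta,z-z'\rangle|\le H$.

**Lemma 3.2 (Collisions).** *In every phase there is a selected tuple whose passes each collide with conditional probability at least $\rho$. This holds for each of the following choices, all of which have $H\le4\bar h$.*

| Case | Condition | $H$ | $\rho$ |
|---|---|---|---|
| (i) | none | $2\sqrt3\,\bar h/\sqrt{W(W+2)}$ | $1/(1+h)$ |
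| (ii) | any $\varepsilon\in(0,1]$ | $(2(1+\varepsilon)h+1)/W$ | $(\varepsilon/2)^{W+1}$ |
| (iii) | $e_t\le h$ surely | $(2h+1)/W$ | $1$ |
| (iv) | memoryless solver, $W=1$ | $1$ | $1/(8D^2)$ |

Case (i) uses the average squared error of a pass. Case (ii) waits for a rare pass in which every error is small. The competition between these two cases produces the two constants in Theorem 4.3.

A pass is a *hit* if it collides and a colliding pair is actually compared.

**Lemma 3.3 (Volume decrease).** *On the event of Lemma 3.1, a phase in which one tuple has at least $W^2M$ hits multiplies the volume of $\Theta$ by at most $1-1/e$.*

**Theorem 3.4 (Exploration time).** *Let Assumptions 2.1 and 2.2 hold, and put $P=m^2D^4W^4\beta^2$. With probability at least $1-2\delta$, Algorithm 1 uses at most $c_1Pe^H/\rho$ of the $T$ rounds. If it finishes within the horizon, then on the same event*
$$J(b)-J^\star\le19\bar h+6\zeta .$$

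Adding a stage that estimates $f$ and an optimistic final stage gives a bound in the source paper's setting.

**Corollary 3.5 (Regret with consecutive comparisons).** *Let $W=1$, let Assumptions 2.1–2.3 hold, and put $\Lambda=\sqrt{3m\gamma_T}$. Some leader attains, with probability at least $1-5\delta$,*
$$R^T\lesssim\beta\sqrt T+SB\Lambda\sqrt T+\Big(1+\frac{\Lambda}{\sqrt\delta}\Big)hT+D\big[(SB\Lambda)^2+(1+h)e^{2h}P\big].\tag{1}$$
*If $f$ is known, one may take $\Lambda=0$. For a memoryless solver, $(1+h)e^{2h}$ may be replaced by $D^2$.*

The source paper chooses $K=\lceil T^{1/c}\rceil$ and obtains $\tilde O(m\sqrt{\kappa\gamma_TT})$. For that choice, $h\le1$ once $T\ge CS^2L_\varphi^2$, and (1) then has no exponential factor. The next section shows that the factor $e^{2h}$ is real when $h$ is large.

## 4 A Hard Incentive-Design Game

Let $m\ge3$, $p=\lfloor(m-1)/2\rfloor$ and $\Pi=[-1,1]^p$. Follower $0$ chooses $x_0\in[-1,1]$ and has utility $-x_0^2/2$. Follower $i\in\{1,\dots,p\}$ chooses $|x_i|\le1/\sqrt p$ and has utility $-(x_i-\pi_i/\sqrt p)^2/2$. The game is $1$-strongly monotone, with $x^\star(\pi)=(0,\pi/\sqrt p)$.

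The objectives are $x_0$ and the competing pairs $\pm x_i/\sqrt2$, padded with a zero objective if $m$ is even. Thus $L_\varphi=1$, $\|\varphi\|\le2$, and $f$ is linear.

Fix $\varepsilon\in(0,1/4]$ and put $g=(A+3)h$. For $\omega\in\{\pm1\}^p$, give weight $(1-\varepsilon)S$ to $x_0$, weight $g\sqrt{2/p}$ to each objective $\omega_ix_i/\sqrt2$, and weight zero to the others. Then
$$J_\omega(\pi)=\frac gp\sum_{i=1}^p\omega_i\pi_i,\qquad J^\star=-g .\tag{2}$$

The solver is exact except that it returns $x_0^t=\chi_t$. The sequence $\chi$ is independent of $\omega$ and of the leader's randomness, and it does not react to the interaction. We call $\chi$ *$\nu$-spaced* if:

- $|\chi_t|\le2\eta$ and $\mathbb E[\chi_t^2\mid\chi_1,\dots,\chi_{t-1}]\le\eta^2$ for all $t$;
- with probability at least $7/8$, $|\chi_t-\chi_{t'}|\ge\nu$ whenever $t,t'\le T$ and $0<|t-t'|\le W$.

**Proposition 4.1 (Spacing hides the trade-off).** *Let $\chi$ be $\nu$-spaced with $0<\nu\le2\eta$. Suppose that*
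$$2(A+3)^2\eta^2\le\varepsilon,\qquad T\le\tfrac18e^{(1-3\varepsilon)S\nu},\qquad p\ge2\Big(\frac{(A+3)\eta}{\varepsilon\nu}\Big)^2\log(16T).\tag{3}$$
*For every leader, even one that knows the game and the solver, there is an $\omega$ such that, with probability at least $5/8$, all $T$ realized costs exceed $J^\star+Ah$.*

In particular, the history then contains no $Ah$-Stackelberg pair for a selection rule to extract.

**Lemma 4.2 (Spaced errors).**

*(a) There is a deterministic $(2\eta/W)$-spaced sequence with $|\chi_t|\le\eta$.*

*(b) Let $r\ge1$ be an integer and $n=\lceil(r+1)(W+1)/(2r^2)\rceil$. If $16rT\le e^{W/(6r^3)}$, there is a $\nu$-spaced sequence with $\nu=\sqrt3\,\eta/((r+1)n)$.*

For $W=1$, the sequence in (a) alternates between $\eta$ and $-\eta$. The error therefore averages to zero and is known in advance.

**Theorem 4.3 (Sharp exponents).** *Let $A\ge25$.*

*(a) If $h\ge10$, then $T^\star\le(mDW)^{c_2}X\log^2(eX)$, where $X=e^H/\rho$ for any applicable case of Lemma 3.2. In particular, $T^\star$ is polynomial in $m,D,W$ if $W\ge h/\log(mD)$, or if $W=1$ and only memoryless solvers are allowed.*

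*(b) Take $L=2$ and any sequence of parameters satisfying*
$$\frac hW\to\infty,\qquad \log(mD)=o\Big(\frac hW\Big),\qquad A\eta\to0,\qquad \frac m{A^2Wh}\to\infty .\tag{4}$$
*Then all limit points of $(W/h)\log T^\star$ lie in $[2,2\sqrt3]$, and*
$$\frac Wh\log T^\star\longrightarrow\begin{cases}2&\text{if }W/\sqrt h\to0,\\ 2\sqrt3&\text{if }W/\sqrt h\to\infty.\end{cases}$$
*If only solvers with $e_t\le h$ surely are allowed, the limit is $2$ for all such $W$.*

For example, (4) holds with $A=25$, $m=h^3$, $S=h^2$ and $W=\lfloor h^\alpha\rfloor$ for any $\alpha\in[0,1)$. At $W=1$ the horizon is $e^{(2+o(1))h}$, whereas $\kappa\ge e^{4h^2}$.

**Corollary 4.4 (No polynomial bound).** *Let $W=1$, $\alpha\in(0,1/2)$ and $k>0$. Even with $f$ known, no leader guarantees*
$$R^T\le(mD)^kT^{1-\alpha}+m^{1/2-\alpha}hT$$
*with probability $1/2$ for all instances and horizons.*

## 5 Conclusion

With inexact followers, the difficulty of learning from preferences depends on how far apart their errors can keep recent outcomes. We determined the resulting exponent in two ranges of the comparison window, one of which contains the source paper's protocol.

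The lower bounds use many objectives, a fixed inner-loop length with $h$ large, and purpose-built solvers with memory. We do not determine the constant at $W\asymp\sqrt h$ or the law for small $m$. Our polynomial factors are crude, and the absolute constant in Corollary 3.5 is very large.

## A Auxiliary Results

**Lemma A.1 (Hellinger distance).** *The distance $\mathsf d(u,v)$ increases with the interval between $u$ and $v$, and*
$$\mathsf d^2(u,v)\ge\tfrac1{60}e^{-|v|}\min\{1,(u-v)^2\}.$$

*Proof.* We have $1-\mathsf d^2=\cos(\vartheta(u)-\vartheta(v))$ for the increasing function $\vartheta=\arcsin\sqrt{\mathrm s}$. This gives monotonicity, so we may assume $|u-v|\le1$. Direct calculation gives
$$2\mathsf d^2\ge1-(1-\mathsf d^2)^2=\frac{\sinh^2((u-v)/4)}{\cosh(u/2)\cosh(v/2)}\ge\frac{(u-v)^2}{16}e^{-|v|-1/2}.\qquad\square$$

**Lemma A.2 (Total error).** *With probability at least $1-\delta$, $\sum_{t\le T}e_t\le2hT+2D\log(1/\delta)$.*

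*Proof.* The variable $e_t/(2D)$ lies in $[0,1]$ and has conditional mean at most $h/(2D)$. By convexity, the conditional mean of its exponential is at most $\exp(h/D)$. Multiply over $t$ and apply Markov's inequality. $\square$

The next lemma is the eluder argument of Russo and Van Roy (2013), with truncated squares.

**Lemma A.3 (Counting).** *Let $u_i,v_i\in\mathbb R^m$ for $i\le n$, with $\max\|u_i\|\cdot\max\|v_i\|\le G$ and $G\ge1$. Suppose that $|\langle v_i,u_i\rangle|\ge1$ and $\sum_{j<i}\min\{1,\langle v_i,u_j\rangle^2\}\le E$ for all $i$. Then $n\le10(E+1)m\log(3G)$.*

*Proof.* Rescale so that $\|v_i\|\le1$ and $\|u_i\|\le G$. Assign the indices in order to $\lfloor E\rfloor+1$ classes, placing $i$ in a class whose earlier members contribute less than $1$ to its truncated sum. None of those terms is truncated.

Within a class, let $V_i=I+\sum_{j<i}u_ju_j^\top$. Then $v_i^\top V_iv_i\le2$, so $u_i^\top V_i^{-1}u_i\ge1/2$. Each member therefore multiplies the determinant by at least $3/2$. A class of size $xm$ satisfies $(3/2)^x\le1+xG^2\le5e^{x/5}G^2$, whence $x\le10\log(3G)$. $\square$

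## B Regret Analysis: Proofs

### B.1 Proof of Lemma 3.1

We use the standard likelihood argument. Let $Z_t(\theta)$ be the Hellinger sum in the lemma. Under the true model, the square root of a one-step likelihood ratio has conditional mean $1-\mathsf d^2\le e^{-\mathsf d^2}$. Hence
$$\exp\big(Z_t(\theta)-\tfrac12(\mathcal L_t(\theta)-\mathcal L_t(\theta^\star))\big)$$
is a supermartingale for each fixed $\theta$.

Apply Ville's inequality on a $1/(2LT)$-net of the ball, which can be chosen with at most $(4DT)^m$ points. As functions of the logit, the loss is $1$-Lipschitz and $\mathsf d^2$ is $\frac12$-Lipschitz. So with probability at least $1-\delta$, for all $t$ and all $\theta$ in the ball,
$$0\le Z_t(\theta)\le\tfrac12(\mathcal L_t(\theta)-\mathcal L_t(\theta^\star))+\tfrac12(\beta-1).$$
It follows that $\mathcal L_t(\theta^\star)\le\min\mathcal L_t+\beta-1$, and that $Z_t\le\beta$ on $\Theta_t$.

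Finally, put $\lambda=1/(4DT)$. Moving from $\theta^\star$ to $(1-\lambda)\theta^\star+\lambda\theta$, with $\|\theta\|\le S$, changes each $\mathcal L_t$ by at most $1$. Thus $\Theta_t$ contains a copy of the ball scaled by $\lambda$. $\square$

### B.2 Proof of Lemma 3.2

For (i)–(iii), take a selected tuple whose values $\langle\hat\theta,f(a)\rangle$ lie in a unit interval. When $W=1$, one of the pairs has this property. Number the outcomes of a pass $0,\dots,W$. Let $w_i$ be $\langle\hat\theta,z_i\rangle$ minus the midpoint of the interval, so that $|w_i|\le e_i+\frac12$.

*(i)* By Markov's inequality, $\sum e_i^2\le(W+1)(h+1)^2$ with probability at least $1-h^2/(h+1)^2\ge\rho$. On this event, Minkowski's inequality gives
$$\sum_i(e_i+\tfrac12)^2<(W+1)\bar h^2.\tag{5}$$
Suppose that the pass has $k$ accurate outcomes and does not collide. Their values $w_i$ are more than $H$ apart, so
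$$\sum_{\text{accurate}}w_i^2\ge\psi(k):=H^2k(k^2-1)/12 .$$
For $k\ge1$ this follows from $\sum w_i^2\ge\frac1k\sum_{i<j}(w_i-w_j)^2$.

For $l\le W$ we have $\psi(l+1)-\psi(l)=H^2l(l+1)/4\le3\bar h^2$. Each inaccurate outcome contributes more than $4\bar h^2$ to (5). The left side of (5) is therefore at least $\psi(W+1)=(W+1)\bar h^2$, a contradiction.

*(ii)* Each event $e_i\le(1+\varepsilon)h$ has conditional probability at least $1-(1+\varepsilon)^{-2}\ge\varepsilon/2$. If all of them occur, there are $W+1$ accurate outcomes with values in an interval of length $WH$. Two of them collide.

*(iii)* Apply the same pigeonhole argument to every pass.

*(iv)* Partition $[-D,D)$ into unit intervals. Each action has an interval such that, with probability at least $3/(8D)$, its outcome is accurate and $\langle\hat\theta,z\rangle$ lies in that interval. Two of the $2D+1$ actions share an interval. Their pass collides with probability at least $9/(64D^2)\ge\rho$. $\square$

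### B.3 Proof of Lemma 3.3

Let $\Theta$ and $\Theta'$ be the sets before and after the phase.

Suppose first that $\hat\theta\notin\Theta'$. Then $\Theta'$ lies in a halfspace whose boundary passes through the centroid of $\Theta$. By Grünbaum (1960), such a halfspace contains at most a fraction $1-1/e$ of the volume.

Now suppose that $\hat\theta\in\Theta'$. A tuple has at most $W^2$ pairs, so some pair $a,a'$ accounts for $M$ hits. Let $u$ be the average of the corresponding $M$ vectors $\Delta^\tau$. After ordering $a,a'$ suitably,
$$|\langle\hat\theta,u\rangle|\le H\le4\bar h,\qquad S\|u-(f(a)-f(a'))\|\le4\bar h .$$
The two actions are separated, so some $\theta\in\Theta$ has $|\langle\theta,u\rangle|>5\bar h$. Hence the range of $\langle\cdot,u\rangle$ on $\Theta$ has length at least $\bar h\ge2$.

For any $\theta\in\Theta'$, Lemma 3.1 and the triangle inequality bound the total squared Hellinger distance between $\theta$ and $\hat\theta$ by $4\beta$. Also $|\langle\theta-\hat\theta,\Delta^\tau\rangle|\le4D$. Jensen's inequality and Lemma A.1, applied to the $M$ hits, give
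$$\langle\theta-\hat\theta,u\rangle^2\le\frac{16D^2\cdot60e^H\cdot4\beta}{M}\le\frac1{4m^2}.$$
So the range of $\langle\cdot,u\rangle$ on $\Theta'$ has length at most $1/m$.

A convex body contains the two cones joining its largest section orthogonal to $u$ to its extreme points in the directions $\pm u$. Under the uniform law on $\Theta$, the density of $\langle\cdot,u\rangle$ is therefore at most $m$ divided by the length of its range, hence at most $m/2$. Thus $\Theta'$ has at most half the volume of $\Theta$. $\square$

### B.4 Proof of Theorem 3.4

*Enough useful comparisons.* Consider a pass through the tuple of Lemma 3.2. The first position at which a collision occurs is a stopping time. At that position the leader's fresh random choice selects a colliding partner with probability at least $1/W$. Each pass is thus a hit with conditional probability at least $\rho/W$.

By a Chernoff bound, $N$ passes yield fewer than $W^2M$ hits with probability at most $e^{-M}$. In step 4, both outcomes of a pass are accurate with conditional probability at least $9/16$. So a pair has fewer than $M$ such passes with probability at most $e^{-M}$.

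There are at most $T$ of these batches, and $e^{-M}\le\delta/T$. With probability at least $1-2\delta$, no completed batch fails and Lemma 3.1 holds. We work on this event.

*Number of rounds.* Lemmas 3.1 and 3.3 allow at most $3m\log(4DT)\le2\beta$ completed phases. A phase takes $O(D^2W^4M/\rho)$ rounds, and step 4 takes $O(D^2W^2M)$. The total is $O(Pe^H/\rho)$.

*Quality of the output.* For each pair in the final set $\mathcal A$, consider $M$ passes with both outcomes accurate. Orient the pair as $a\to a'$ so that, in at least half of them, the realized cost of $a$ is at most that of $a'$. We claim that
$$a\to a'\quad\Longrightarrow\quad\langle\theta,f(a)-f(a')\rangle\le5\bar h\quad\text{for all }\theta\in\Theta .$$
Otherwise, on each of those passes the logit in favor of $a$ is nonnegative under $\theta^\star$ and below $-1$ under $\theta$. Lemma A.1 then gives a Hellinger sum of at least $M/120>\beta$, which is impossible.

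In any tournament, a vertex of maximum out-degree reaches every other vertex in at most two steps. The minimax value in step 4 is therefore at most $10\bar h+2\zeta$.

Since $\mathcal A$ is maximal and $\Theta$ only shrinks, some $a'\in\mathcal A$ is not separated from $\pi^\star$. Hence
$$\langle\theta^\star,\hat f(b)-\hat f(\pi^\star)\rangle\le(10\bar h+2\zeta)+(9\bar h+2\zeta).$$
Replacing $\hat f$ by $f$ costs another $2\zeta$. $\square$

### B.5 Proof of Corollary 3.5

*Estimating $f$.* Let $\mu^t,\sigma^t\in\mathbb R^m$ collect the kernel ridge means and standard deviations with regularizer $1$. Put $\xi^\tau=z^\tau-f(\pi^\tau)$. Then
$$\|\mu^t(\pi)-f(\pi)\|\le\Big(B+\big(\textstyle\sum_{\tau\le t}\|\xi^\tau\|^2\big)^{1/2}\Big)\|\sigma^t(\pi)\|,\qquad\sum_{t\le T}\|\sigma^{t-1}(\pi^t)\|^2\le\Lambda^2.\tag{6}$$
The first inequality is as in the source paper's Lemma 3.2. To check it, let $\phi$ be the feature map of $k_j$ and $V=I+\sum_\tau\phi(\pi^\tau)\phi(\pi^\tau)^\top$. Then $\sigma_j^t(\pi)=\|\phi(\pi)\|_{V^{-1}}$, and the error in coordinate $j$ is $\phi(\pi)^\top V^{-1}(\sum_\tau\xi_j^\tau\phi(\pi^\tau)-f_j)$. Cauchy–Schwarz gives the bound. The second inequality follows from $\sum_t\log(1+\sigma_j^{t-1}(\pi^t)^2)\le2\gamma_T$ (Srinivas et al., 2010).

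For the first $n_0=\lceil(SB\Lambda)^2\rceil$ rounds, play a maximizer of $\|\sigma^{t-1}(\pi)\|$. If $n_0\ge T$, then (1) is trivial. Otherwise $\|\sigma^{n_0}\|\le\Lambda/\sqrt{n_0}$ everywhere, since variances decrease.

By Markov's inequality, with probability at least $1-2\delta$ we have $\sum_{\tau\le t}\|\xi^\tau\|^2\le t\eta^2/\delta$ at both $t=n_0$ and $t=T$. On this event, $\hat f=\mu^{n_0}$ is valid with $\zeta=1+h\Lambda/\sqrt\delta$. Moreover,
$$q_t(\pi):=(B+\eta\sqrt{T/\delta})\|\sigma^t(\pi)\|\ge\|\mu^t(\pi)-f(\pi)\|.$$
For known $f$, skip this stage and take $\mu^t=f$, $q_t=0$ and $\zeta=1$.

Now run Algorithm 1 with case (i) of Lemma 3.2, for which $H=2h+4$. For a memoryless solver use case (iv). Work also on the events of Theorem 3.4 and Lemma A.2. Each round so far costs at most $2D$, which gives the last term of (1).

If $h>1$ or $\zeta>2$, play $b$ in all remaining rounds. Its gap is $\lesssim h+h\Lambda/\sqrt\delta$, and (1) follows. From now on assume $h\le1$ and $\zeta\le2$.

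*Localizing.* Using $\Theta$ at the end of Algorithm 1, define
$$\Pi'=\{\pi:\ \langle\theta,\hat f(\pi)-\hat f(b)\rangle\le2\zeta\text{ for some }\theta\in\Theta\}.$$
This set contains $\pi^\star$. Take $\pi\in\Pi'$ with witness $\theta$, and take $a\in\mathcal A$ not separated from $\pi$. Then $\langle\theta,f(a)-f(b)\rangle\le9\bar h+6\zeta\le39$.

Suppose that $J(a)-J(b)>64$. On each of the $M$ accurate passes of this pair, the logit in favor of $b$ is at most $51$ under $\theta$ and above $52$ under $\theta^\star$. By Lemma A.1, this contradicts Lemma 3.1 when $c_0$ is large enough. Hence every $\pi\in\Pi'$ satisfies
$$J(\pi)-J^\star\le(9\bar h+4\zeta)+64+(19\bar h+6\zeta)\le168 .$$

*Optimism.* In each remaining round, request the consecutive comparison and choose
$$(\theta_t,\pi^t)\in\arg\min_{\Theta_{t-1}\times\Pi'}\ \langle\theta,\mu^{t-1}(\pi)-z^{t-1}\rangle-Sq_{t-1}(\pi).$$
Put $X_t=|\langle\theta_t-\theta^\star,\Delta^t\rangle|$. Comparing the minimum with the value at $(\theta^\star,\pi^\star)$, and using localization, gives
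$$\langle\theta^\star,z^t\rangle-J^\star\le\min\{168,X_t\}+e_t+2Sq_{t-1}(\pi^t).$$
The last two terms sum to the order claimed in (1), by Lemma A.2 and (6). The first round of this stage costs at most $2D$. If $z^t$ or $z^{t-1}$ is inaccurate, the first term is $\lesssim e_t+e_{t-1}$.

In all other rounds the true logit is bounded by an absolute constant. Fix $x\in[1/T,1]$, and apply Lemma A.3 to those rounds with $X_t\ge x$, taking $u_t=\Delta^t$ and $v_t=(\theta_t-\theta^\star)/x$. Lemmas 3.1 and A.1 give $E\lesssim\beta/x^2$, and we may take $G=4DT$. There are thus $O(\beta^2/x^2)$ such rounds. Their total contribution is
$$\lesssim\int_0^1\min\{T,\beta^2/x^2\}\,dx\le2\beta\sqrt T.\qquad\square$$

## C Lower Bounds: Proofs

### C.1 Proof of Proposition 4.1

The first condition in (3) gives $|\chi_t|\le1$ and $\|\theta^\star\|^2=(1-\varepsilon)^2S^2+2g^2\le S^2$. The instance is therefore admissible.

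Draw $\omega$ uniformly. Define a reference run, with the same $\chi$ and the same leader randomness, in which each comparison favors the outcome with smaller $x_0$, with ties broken in a fixed way. Nothing observed in this run depends on $\omega$, so neither do its actions.

By (2), Hoeffding's inequality and (3), each reference action satisfies
$$\mathbb P(|J_\omega(\pi^t)|>\varepsilon S\nu)\le2\exp\Big(-\frac{p(\varepsilon S\nu)^2}{2g^2}\Big)\le\frac1{8T}.$$
With probability at least $3/4$, none of these events occurs and the spacing property holds. In that case, every comparison of the reference run has logit at least
$$(1-\varepsilon)S\nu-2\varepsilon S\nu=(1-3\varepsilon)S\nu$$
in favor of the reference answer. The real run then departs from the reference run with conditional probability at most $Te^{-(1-3\varepsilon)S\nu}\le1/8$.

When it does not depart, each realized cost exceeds $J^\star$ by at least $g-\varepsilon S\nu-2h\ge(A+\frac12)h$. This has probability at least $5/8$ on average over $\omega$, hence for some $\omega$. $\square$

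### C.2 Proof of Lemma 4.2

*(a)* Cycle through the $W+1$ equally spaced points from $-\eta$ to $\eta$.

*(b)* Put $Y=\sqrt3\,\eta r/(r+1)$. Divide $[-Y,Y]$ into $2r$ equal bands, and divide each band into $n$ equal cells. Distinct cell midpoints are at least $Y/(rn)=\nu$ apart.

In each round, choose a band uniformly and independently, and return its next midpoint in cyclic order. Whatever the past,
$$\mathbb E[\chi_t^2\mid\text{past}]\le\frac1r\sum_{j=1}^r\Big(\frac{jY}r\Big)^2\le\frac{Y^2(r+1)^2}{3r^2}=\eta^2 .$$

A midpoint can recur within $W$ steps only if its band is chosen more than $n$ times in $W+1$ consecutive rounds. This count is binomial with mean $(W+1)/(2r)$, and $n$ is at least $1+1/r$ times that mean. By a Chernoff bound, it exceeds $n$ with probability at most $e^{-W/(6r^3)}$. A union bound over $2r$ bands and $T$ starting rounds gives failure probability at most $1/8$. $\square$

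### C.3 Proof of Theorem 4.3

*(a)* Run Algorithm 1 with $\zeta=0$ and $\delta=1/6$, and then play $b$. By Theorem 3.4 and Lemma A.2, with probability at least $1/2$,
$$R^T\le2c_1DPX+(21h+38)T+4D .$$
This is at most $25hT$ when $h\ge10$ and $T\ge2c_1DPX+4D$. Since $P=O(m^4D^4W^4\log^2(DT))$, some $T\le(mDW)^{c_2}X\log^2(eX)$ meets this condition. The two polynomial bounds follow from cases (i) and (iv).

*(b), upper bounds.* Under (4), eventually $W\le h\le2D$. Part (a) then gives $\log T^\star\le(1+o(1))\log X+o(h/W)$.

- Case (i) gives $\log X\le(2\sqrt3+o(1))h/W$.
- If $W^2=o(h)$, case (ii) gives $\log X=(2+2\varepsilon+o(1))h/W$ for every fixed $\varepsilon$.
- For surely bounded errors, case (iii) gives $\log X=(2+o(1))h/W$.

*(b), lower bounds.* Fix $\varepsilon\in(0,1/4]$, and suppose $\nu=\Theta(\eta/W)$. Every $T\le\frac18e^{(1-3\varepsilon)S\nu}$ has $\log(16T)=O(h/W)$. The third condition in (3) then requires only that $p$ exceed a constant multiple of $A^2Wh$. So (4) eventually implies (3) for all these $T$ simultaneously. Provided a $\nu$-spaced sequence exists for each of them, Proposition 4.1 gives
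$$\log T^\star\ge(1-3\varepsilon)S\nu-\log8 .$$

Lemma 4.2(a) supplies $S\nu=2h/W$ with surely bounded errors. Letting $\varepsilon\to0$ gives the lower limit $2$.

If $W^2/h\to\infty$, fix $r$. Then $\log T=O(h/W)=o(W)$, so Lemma 4.2(b) eventually applies, with
$$S\nu=\Big(\frac{2\sqrt3\,r^2}{(r+1)^2}+o(1)\Big)\frac hW .$$
Letting $\varepsilon\to0$ and $r\to\infty$ gives the lower limit $2\sqrt3$. $\square$

### C.4 Proof of Corollary 4.4

Let $m\to\infty$ with $L=2$, $h=m^\alpha$, $\eta=1/m$ and $A=2m^{1/2-\alpha}$. These parameters satisfy (4), so $\log T^\star=(2+o(1))m^\alpha$. The proposed bound would give $T^\star\le\lceil(mD)^{k/\alpha}\rceil$, which is polynomial in $m$. This is a contradiction. $\square$
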